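# Verifying with Less Symmetry: Interactive Proofs for Partially Label-Invariant Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Herman and Rothblum [STOC 2022] showed that an untrusted prover can convince a verifier that a distribution over $[N]$ is close to a label-invariant property, using $\widetilde O(\sqrt N)$ samples and communication. Their verifier receives a histogram, which suffices because all labels are interchangeable.

What if labels are interchangeable only inside the classes $B_1,\dots,B_k$ of a partition? We give a statistically sound, tolerant interactive proof for every such property whose distance can be approximated in logspace-uniform NC. For a constant distance gap and any constant $\gamma>0$, the sample and communication complexities are
$$\widetilde O(\sqrt N)+O\Big(N^{\gamma}\big(\textstyle\sum_i |B_i|^{1/3}\big)^{3/4}\Big)\ \le\ \widetilde O(\sqrt N)+O\big(N^{1/4+\gamma}\sqrt k\big).$$
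The verifier's time obeys the same bound when the classes are intervals ordered by size. The protocol has polylogarithmically many rounds and a polynomial-time honest prover.

For fully label-invariant properties, we also give a four-message protocol of cost $\widetilde O(\sqrt N)$ in which the verifier obtains a verified histogram using only polylogarithmic memory.

## 1 Introduction

How much symmetry must a statistical claim have if it is to be cheap to verify? Chiesa and Gur [CG18] introduced proof systems in which a verifier, with sample access to a distribution $D$ over $[N]$, interacts with an untrusted prover who knows $D$. Herman and Rothblum [HR22] showed that closeness to any *label-invariant* property can be verified with $\widetilde O(\sqrt N)$ samples and communication.

Many claims are only partly symmetric. Suppose that a sample is a pair (context, response), and that an analyst makes a claim about how the diversity of the responses varies with the context. The names of the responses are irrelevant, but the names of the contexts matter. A sufficient summary now contains one histogram per context, and it can be much longer than $\sqrt N$. We show that the verifier can exploit the remaining symmetry without receiving this summary.

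### 1.1 Our Results

Let $\mathcal B$ be a partition of $[N]$ into *classes*. A *$\mathcal B$-relabeling* permutes the elements inside each class. A property is *$\mathcal B$-invariant* if it is closed under $\mathcal B$-relabelings. Define
$$W(\mathcal B)=\sum_{B\in\mathcal B}|B|^{1/3}.$$
We name the elements so that the classes are intervals ordered by size. The partition is then specified by its $O(\sqrt N)$ distinct class sizes and their multiplicities. This convention matters only for running time.

A property has *efficient distance circuits* if a logspace-uniform circuit family does the following. Its input is $\mathcal B$, thresholds $t<t'$, and a distribution described by integer weights. It accepts if the distance from the property is at most $t$, and rejects if the distance is at least $t'$. Its size is polynomial, and its depth polylogarithmic, in $N/(t'-t)$.

**Theorem 1.1 (Main result: partially label-invariant properties).** *Fix $\gamma>0$ and a $\mathcal B$-invariant property with efficient distance circuits. There is an interactive proof with common input $N$, $\mathcal B$ and $\varepsilon_c<\varepsilon_f$, in which both parties have sample access to $D$, with the following guarantees. Write $\rho=\varepsilon_f-\varepsilon_c$.*

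- *Completeness: if $D$ is $\varepsilon_c$-close to the property, the honest prover is accepted with probability at least $0.9$.*
- *Soundness: if $D$ is $\varepsilon_f$-far from the property, every computationally unbounded prover is rejected with probability at least $0.9$.*
- *Complexity: the communication, the verifier's sample complexity and the verifier's time are at most*
$$\Big(\widetilde O(\sqrt N)+N^\gamma\, W(\mathcal B)^{3/4}\Big)\cdot\mathsf{poly}(1/\rho).$$
*There are $\mathsf{polylog}(N)$ rounds. The honest prover uses $\mathsf{poly}(N,1/\rho)$ time and samples. The degrees of the polynomials depend on $\gamma$.*

By concavity, a partition with $k$ classes has $W^{3/4}\le N^{1/4}\sqrt k$. For constant $\rho$ and small $\gamma$, the theorem gives:

| Partition | Number of classes | Cost |
|---|---|---|
| One class | $1$ | $\widetilde O(\sqrt N)$ |
| One large class, all others singletons | $N^{2/3-2\gamma}$ | $\widetilde O(\sqrt N)$ |
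| Classes of size $N^{1/3}$ | $N^{2/3}$ | $O(N^{7/12+\gamma})$ |
| Classes of size $N^{1/4}$ | $N^{3/4}$ | $O(N^{5/8+\gamma})$ |
| Singletons only | $N$ | $O(N^{3/4+\gamma})$ |

#### 1.1.1 Verifying with Small Memory

The verifier of [HR22] stores about $\sqrt N$ samples in order to count collisions. Our tools remove this need. A *streaming* verifier reads its samples and the prover's messages once, and cannot reread the messages it has sent.

**Theorem 1.2 (Verified histograms in small space).** *There is a four-message protocol whose streaming verifier uses $\mathsf{poly}(\log N,1/\rho)$ bits of memory and $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$ samples, communication and time. It either rejects or outputs a vector, described by $\mathsf{poly}(\log N,1/\rho)$ values and their multiplicities. Call the output* correct *if it is within $\ell_1$ distance $\rho$ of the sorted probability vector of $D$.*

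- *With the honest prover, the verifier produces a correct output with probability at least $0.9$.*
- *With any prover, it produces an incorrect output with probability at most $0.1$.*

A correct output determines the distance of $D$ from every label-invariant property, up to $\rho$. In contrast, a polylogarithmic-space tester with no prover needs $\widetilde\Omega(N)$ samples even for uniformity [DGKR19].

#### 1.1.2 Further Remarks

**Comparison to prior results.** The main theorem of [HR22], and its doubly-efficient version [HR23], treat the partition with one class. Extending them by sending a histogram for each class costs at least $k$ bits. Our bound is polynomially smaller whenever $k\ge N^{1/2+3\gamma}$. The closest result that allows arbitrary partitions is the proof system for general properties of [HR24]. It makes the same type of circuit assumption and has cost $\widetilde O(N^{0.99})$. Theorem 1.1 improves on this for every partition, and its cost falls as the symmetry grows. Cost $\widetilde O(\sqrt N)$ is known for general efficiently decidable properties if soundness is only computational [HR25].

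**Limitations.** Our protocols use private coins, and more than the two messages of [HR22]. The protocol of [HR24] has a more sample-efficient prover, and also covers deeper circuits and bounded-space machines. The $\sqrt N$ term is necessary for every partition, because uniformity is $\mathcal B$-invariant [CG18, HR22]. We prove no lower bound matching the second term.

### 1.2 Wider Perspective

**Related models.** Partial symmetry arises in testing collections of distributions [LRR13] and in testing Boolean functions [BWY15]. Other work on distribution verification studies public coins [Her24], conditional samples [BBCS26], privacy [DDTZ26], and proofs of farness [CPS+26].

**Sources of our techniques.** Checking the prover's probability tags through collisions is due to [HR22, HR23]. Combining label-invariant verification with proofs of proximity follows [HR24], and committing to a distribution before testing it follows [HR25].

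Our folding protocol is based on that of Rothblum, Vadhan and Wigderson [RVW13]. We analyze it through description length instead of Hamming distance. Our rounding applies the exponential-race method of sampling (see [LE18]) on a tree, in a way reminiscent of the generalized random energy model [Der85]. We also use the splitting trick of [DK16], the estimation of convex functionals by tangents [NWJ10], and the fingerprinting of annotated streams [CCMT14].

## 2 Technical Overview

Consider $k\ge\sqrt N$ classes of equal size. We summarize each class by a short, smoothed histogram, which we call its *profile*.

### 2.1 The Simplified Protocol

Suppose that the prover sends all $k$ profiles. The verifier has too few samples to examine any single class, so it must bound the total error of the claimed profiles.

This error is a nonlinear function of the probabilities. Our key observation is that *adding a small multiple of the entropy makes it concave*. An upper bound on a concave function is easy to verify. The verifier reveals only the class of a sample, the prover names a tangent plane for that class, and the verifier evaluates the plane using the hidden position of the sample. To subtract the entropy again, the verifier needs a lower bound on it. This is our only use of collisions, and accuracy $\eta$ costs about $\sqrt N/\eta$ samples.

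The same test works for a random subset of the classes, *at the same accuracy and with no further collisions*, since the entropy of a random subset is predicted by the entropy of the whole.

### 2.2 Towards the Full Protocol

We want the prover to send only an $\eta$ fraction of the profiles. First, public randomness selects a preferred rounding of the profiles, the minimizer of a random energy function. Only about $\exp(\eta k)$ roundings have energy close to the minimum, so a fingerprint of about $\eta k$ bits binds the prover to one of them.

The prover then proves that the bound string describes a distribution close to the property. A folding protocol turns any lie into excess energy on a random $\eta$ fraction of the classes, and the test above detects that excess. Balancing $\sqrt N/\eta$ against $\eta k$ gives $N^{1/4}\sqrt k$.

### 2.3 Organization of this Paper

Section 3 defines profiles and recalls delegation for circuits. Section 4 reduces the general problem to classes of equal size and small mass. Section 5 treats that case. Section 6 derives Theorems 1.1 and 1.2.

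## 3 Preliminaries

### 3.1 Conventions

Distance between distributions is total variation distance. The *cost* of a protocol is the maximum of its communication, the verifier's sample complexity and the verifier's time. From now on, $\widetilde O$ hides factors polynomial in $\log N$ and $1/\rho$.

Fix $\gamma\le 1/100$ and put $g=N^\gamma$. We prove Theorem 1.1 with $6\gamma$ in place of $\gamma$, which suffices.

"With high probability" (w.h.p.) means that each basic event fails with probability $O(\delta)$. There are $\mathsf{polylog}(N)\log(1/\delta)$ such events. We choose $\delta=1/\mathsf{polylog}(N)$ so that their failure probabilities sum to at most $0.01$.

We assume that $N$ is large and that $\rho\ge N^{-\gamma_0}$, where the constant $\gamma_0>0$ is small enough that every $\widetilde O(1)$ factor below is at most $g$. Otherwise $N=\mathsf{poly}(1/\rho)$, and the verifier can learn $D$ from $O(N/\rho^2)$ samples and work alone.

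Real numbers carry $O(\log N)$ bits of precision. All tests have inverse-polynomial slack, which absorbs the rounding. The verifier rejects malformed messages. Until Section 6, the honest prover knows $D$.

### 3.2 Class Profiles

Let $P$ be a distribution on $k$ classes of size $M$. Here $k$ and $M$ are powers of two, and $n=kM$ satisfies $\sqrt N\le n=O(N)$. Put $p_x=nP(x)$, and assume $p_x\ge1/2$ for all $x$. For a class $B_i$, define
$$m_i=\operatorname{avg}_{x\in B_i}p_x=kP(B_i),\qquad h_i=\operatorname{avg}_{x\in B_i}(-p_x\ln p_x).$$
The average $\bar h$ of the $h_i$ is the entropy of $P$ minus $\ln n$.

Let $\varepsilon=\rho/(C\ln^2N)$ for a large constant $C$, and let $t_\ell=e^{\varepsilon\ell}/4$. Let $L\le4\ln N/\varepsilon$ be the least power of two with $t_L\ge n$. Let $\chi(y)$ equal $0$ for $y\le0$, equal $\sin^2(\pi y/2)$ on $[0,1]$, and equal $1$ for $y\ge1$. The *profile* of class $i$ consists of the numbers
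$$\theta_{i\ell}=1+\operatorname{avg}_{x\in B_i}\psi_\ell(p_x),\qquad \psi_\ell(p)=t_\ell\,\chi\big(\varepsilon^{-1}\ln(p/t_\ell)\big),\qquad \ell\in[L].$$
Since $\psi_\ell(p)\le t_\ell\mathbf 1[p>t_\ell]$, we have
$$1\le\theta_{i\ell}\le1+m_i,\qquad \textstyle\sum_\ell\theta_{i\ell}\le L+2m_i/\varepsilon.\tag{1}$$
A table $z=(z_{i\ell})$ of nonnegative numbers is *accurate* if $\|z-\theta\|_1\le100k\ln N$.

Write $[y]_0^1$ for $y$ clipped to $[0,1]$. A profile is decoded into a vector of length $M$ by
$$\mathrm{Dec}(z_i)_j=t_0+\sum_{\ell=1}^L(t_\ell-t_{\ell-1})\Big[\frac{M(z_{i\ell}-1)}{t_\ell}-j+1\Big]_0^1 .$$

**Claim 3.1.** *If $p_{(1)}\ge\dots\ge p_{(M)}$ are the values in class $i$, then*
$$\operatorname{avg}_j|\mathrm{Dec}(z_i)_j-p_{(j)}|\le2\varepsilon m_i+\varepsilon\|z_i-\theta_i\|_1.$$

*Proof.* The number $M(\theta_{i\ell}-1)/t_\ell$ lies between $\#\{x:p_x\ge t_{\ell+1}\}$ and $\#\{x:p_x>t_\ell\}$. So for $z_i=\theta_i$, the $\ell$-th bracket is $1$ if $p_{(j)}\ge t_{\ell+1}$, and is $0$ if $p_{(j)}\le t_\ell$. Hence $e^{-2\varepsilon}p_{(j)}\le\mathrm{Dec}(\theta_i)_j\le p_{(j)}$. Changing $z_{i\ell}$ by $y$ changes the output by at most $|y|(t_\ell-t_{\ell-1})/t_\ell\le\varepsilon|y|$ in average absolute value. ∎

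### 3.3 Delegating Circuit Evaluation

Let $X$ consist of $J$ blocks of equally many bits, where $J$ is a power of two. A *product claim* is an equation
$$\sum_{j\in\{0,1\}^{\log J}}\ \sum_e\ \omega_1(j_1)\cdots\omega_{\log J}(j_{\log J})\,\omega(e)\,X_{j,e}=v$$
over a field of characteristic two and size at most $\mathsf{poly}(N)$. We use two kinds. One specifies a multiple of the multilinear extension of $X$ at a point. The other specifies a value of the univariate polynomial whose coefficients are the bits of $X$.

**Fact 3.2 ([GKR15], as used in [RVW13]).** *Consider a logspace-uniform circuit of size $\mathsf{poly}(N)$ and depth $\mathsf{polylog}(N)$. Its input consists of an explicit string and $O(\log N)$ hidden strings, which the verifier does not read. There is a protocol that ends either in rejection or with one multilinear product claim about each hidden string, such that:*

- *If the circuit accepts and the prover is honest, the verifier does not reject and all the claims are true.*
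- *For every fixed rejected input and every prover, w.h.p. the verifier rejects or some claim is false.*

*The rounds and communication are $\mathsf{polylog}(N)$. The verifier's time is quasi-linear in the explicit string, plus $\mathsf{polylog}(N)$. The honest prover's time is $\mathsf{poly}(N)$.*

The cited protocol ends with one claim about a low-degree extension of the whole input, which we pad with public zeros. One sum-check [LFKN92] turns it into a claim about the multilinear extension. That value is a sum of one term for each string. The prover supplies the hidden terms and the verifier checks the sum, which gives the form stated above.

## 4 Main Result

**Theorem 4.1 (Verified evaluation protocol).** *Let $\mathcal C$ be a logspace-uniform circuit of size $\mathsf{poly}(N)$ and depth $\mathsf{polylog}(N)$ that takes $\mathcal B$ and a distribution on $[N]$. Call a distribution* near *if it is within distance $\rho$ of some $\mathcal B$-relabeling of $D$. Under the conventions of Section 3.1, there is a protocol of cost $\widetilde O(\sqrt N+g^5W(\mathcal B)^{3/4})$, with $\mathsf{polylog}(N)$ rounds and a polynomial-time honest prover, such that:*

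- *If $\mathcal C$ accepts every near distribution, the honest prover is accepted with probability at least $0.99$.*
- *If $\mathcal C$ rejects every near distribution, every prover is rejected with probability at least $0.99$.*

### 4.1 Proof of Theorem 4.1

The proof uses two protocols from Section 5. In Corollary 5.5 the prover sends the table of profiles. In Lemma 5.1 it commits to the table.

**Equalizing sizes.** Let $M_0$ be the power of two in $[\sqrt N,2\sqrt N)$. Cut each class larger than $M_0$ into pieces of size $M_0$, padding the last piece with elements of probability zero. Pad every other class to the next power of two. Group the resulting classes by size into $O(\log N)$ *scales*. The scale of size $M_0$ has at most $2\sqrt N$ classes.

Consider a scale with $k'$ classes of size $M$. Let $k$ be the power of two in $[4(k'+\sqrt N),\,8(k'+\sqrt N))$, so that $\sqrt N\le kM=O(N)$. Define a distribution $D'$ on $k$ classes of size $M$. A sample of $D$ that lies in this scale keeps its place. Every other sample goes to a fixed point in one extra class. At least half of the classes are unused. Put $S=(k/M)^{1/4}$.

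If $k'>2\sqrt N$, then no class in the scale was cut, and
$$k/S=(kM^{1/3})^{3/4}=O(W(\mathcal B)^{3/4}).\tag{2}$$
Call the scale *large* if $k'>2\sqrt N$ and $S\ge g^5$. Otherwise call it *small*.

**Splitting heavy classes.** In a large scale, the verifier draws $\lceil100S^3\ln N\rceil$ samples of $D'$ and announces their classes. Since $S^3\le k/S$, there are at most $k/2$ of them. Each sample turns an unused class into a new copy of the sampled class. Future samples are routed to a uniformly random copy, and we redefine $D'$ accordingly.

By the Chernoff bound, w.h.p. every class of mass at least $S^{-3}$ is sampled at least half as often as expected. Then every class of the new $D'$ has mass at most $S^{-3}$.

In every scale, let $P$ be the equal mixture of $D'$ and the uniform distribution. Then $p_x\ge1/2$. In large scales the classes still have mass at most $S^{-3}$.

**Decoding.** Suppose that we have an accurate table $z$ for every scale. By Claim 3.1, the vectors $(2\,\mathrm{Dec}(z_i)-1)/n$ approximate the sorted classes of $D'$, with total $\ell_1$ error $O(\varepsilon\log N)$.

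Add up the vectors belonging to copies of the same class, discard the extra classes and the padding, and concatenate the scales. Applied to the exact sorted vectors, these operations give a $\mathcal B$-relabeling of $D$, and they do not increase $\ell_1$ error. Finally, replace negative entries by zero and normalize, which at most doubles the error. The total error is $O(\varepsilon\log^2N)\le\rho$, so the result is near. The decoding is computable in logspace-uniform NC.

**The protocol.** The parties run Corollary 5.5 in every small scale, and the commit phase of Lemma 5.1 in every large scale. They then apply Fact 3.2 to the circuit that decodes and evaluates $\mathcal C$. Its hidden inputs are the committed strings. Its explicit input holds $\mathcal B$, the splitting data, the public coins of the commit phases, and the tables of the small scales. Each resulting claim is checked by the corresponding opening phase.

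**Analysis.** With the honest prover, w.h.p. all tables are accurate. If $\mathcal C$ accepts near distributions, then all the claims are true and the verifier accepts.

Now suppose that $\mathcal C$ rejects near distributions. The strings $X^\circ$ of Lemma 5.1 are determined before Fact 3.2 is invoked. If one of them is $\bot$, or if some table is inaccurate, the corresponding subprotocol rejects w.h.p. Otherwise the circuit rejects this fixed input. Then w.h.p. the verifier rejects or some claim is false, and in the second case its opening phase rejects w.h.p.

A small scale costs $\widetilde O(k+M)$, where $k=O(\sqrt N)$ or $k\le g^5k/S$. A large scale costs $\widetilde O(g^5k/S)$. The stated cost follows from (2). ∎

## 5 Committing to the Profiles of Light Classes

Throughout this section, $P$ is as in Section 3.2.

**Lemma 5.1.** *Suppose that $S=(k/M)^{1/4}\ge g^5$ and that every class has mass at most $S^{-3}$. There is a two-phase protocol of cost $\widetilde O(g^5k/S)$, with $\mathsf{polylog}(N)$ rounds and a polynomial-time honest prover. In the commit phase the honest prover computes a string $X$. Given the public coins, every string of this length specifies a table $z(X)$, computable in logspace-uniform NC. The opening phase takes a multilinear product claim, which may be chosen after the commit phase.*

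- *Completeness: w.h.p. $z(X)$ is accurate, and the verifier accepts if $X$ satisfies the claim.*
- *Soundness: $P$ and the commit transcript determine a value $X^\circ$, which is a string or $\bot$. For every prover, w.h.p. either the verifier rejects, or $X^\circ\neq\bot$, $z(X^\circ)$ is accurate, and $X^\circ$ satisfies the claim.*

Sections 5.1–5.3 build a test for claimed profiles. Sections 5.4 and 5.5 provide rounding and folding. Section 5.6 combines them.

### 5.1 Relating Profiles to Entropy

Let $\phi(y)=\sqrt{1+y^2}-1$. We use two families of *losses*, defined for $t\ge1$:
$$f(t)=\sqrt{(t-z)^2+\varepsilon^2t^2}\quad(z\ge0),\qquad\qquad f(t)=\phi(\sqrt t-v).$$
Both satisfy $|f'(t)|\le2$ and $|f''(t)|\le4/(\varepsilon t)$. For the first family, use $f''=\varepsilon^2z^2/f^3$ together with $f\ge\varepsilon t$ and $f\ge\varepsilon z/2$. For the second, use $|\phi'|,|\phi''|\le1$.

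Put $K=54L/\varepsilon^3$ and $K'=K(2+\ln n)$. Both are $\widetilde O(1)$.

**Lemma 5.2.** *Let $f_1,\dots,f_L$ be losses, and let $\theta_\ell(p)$ denote the profile of a vector $p$. Then*
$$\Phi(p)=\sum_\ell f_\ell(\theta_\ell(p))+K\operatorname{avg}_x(-p_x\ln p_x)$$
*is concave on $[0,\infty)^M$. Write its tangent at $q\in[1/2,n]^M$ as $p\mapsto A(q)+\operatorname{avg}_xC_x(q)p_x$. Then $A(q)\ge\Phi(0)$ and $|C_x(q)|\le K'$. Moreover, $\Phi(p)-\Phi(0)\le K'\operatorname{avg}_xp_x$ on $[1/2,n]^M$.*

*Proof.* Each $\psi_\ell$ is continuously differentiable and piecewise smooth. We have $(\chi')^2\le\pi^2\chi$, $|\chi'|\le\pi/2$ and $|\chi''|\le\pi^2/2$. The derivatives of $\psi_\ell$ vanish for $p<t_\ell$. Therefore
$$|\psi_\ell'|\le2/\varepsilon,\qquad p(\psi'_\ell)^2\le10\psi_\ell/\varepsilon^2,\qquad|\psi_\ell''|\le7/(\varepsilon^2p).$$
Fix a positive vector $p$ and a direction $e$, and let $\mathcal I=\operatorname{avg}_x e_x^2/p_x$. By Cauchy–Schwarz,
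$$\big(\operatorname{avg}_x\psi'_\ell(p_x)e_x\big)^2\le10\,\theta_\ell\,\mathcal I/\varepsilon^2.$$
So the second derivative of $f_\ell(\theta_\ell(p))$ in direction $e$, where it exists, is
$$f_\ell''\cdot(\operatorname{avg}\psi'_\ell e)^2+f_\ell'\cdot\operatorname{avg}(\psi''_\ell e^2)\ \le\ (40/\varepsilon^3+14/\varepsilon^2)\,\mathcal I\ \le\ (K/L)\,\mathcal I.$$
The entropy term has second derivative $-K\mathcal I$. This proves concavity, which extends to the boundary by continuity.

Evaluating the tangent at $0$ gives $A(q)\ge\Phi(0)$. Next, $|C_x(q)|\le4L/\varepsilon+K|1+\ln q_x|\le K'$. Finally, (1) and $p_x\ge1/2$ give $\Phi(p)-\Phi(0)\le(4/\varepsilon+K)\operatorname{avg}_xp_x$. ∎

### 5.2 Entropy Lower Bound Protocol

**Lemma 5.3.** *Let $\eta\le1$. For a suitable $s=\widetilde O(\sqrt n/\eta)$, provided that $s\le n$, there is a two-message protocol of cost $\widetilde O(s)$ that rejects or outputs a number $\hat h$. With the honest prover, w.h.p. it outputs $\hat h$ with $|\hat h-\bar h|\le\eta$. With any prover, w.h.p. it rejects or $\hat h\le\bar h+\eta$.*

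*Proof.* The verifier sends samples $x_1,\dots,x_s$ of $P$. The prover returns tags $q_t\in[1/2,n]$. The honest tags are $q_t=p_{x_t}$. Put $a(x)=\sum_{t:x_t=x}1/q_t$. The verifier draws fresh samples $y_1,\dots,y_s$ and computes
$$V=\frac n{s^2}\sum_{l}a(y_l),\qquad\hat h=\frac1s\sum_t(1-\ln q_t)-V.$$
It rejects if $V>2$ or if some $a(x)$ exceeds $100\ln n$.

The number of occurrences of $x$ among the $x_t$ has mean at most $p_x$, and $p_x\ge1/2$. By the Chernoff bound, honest tags pass the check on $a$ w.h.p.

Fix tags that pass this check. Then $V$ has mean $\bar V=\frac1s\sum_tp_{x_t}/q_t$ and variance at most $100n\ln n\cdot\bar V/s^2$. So w.h.p. $|V-\bar V|\le(\eta/4)\sqrt{\bar V}$. Honest tags have $\bar V=1$ and are accepted. For any tags, $V\le2$ now forces $\bar V\le4$, and hence $|V-\bar V|\le\eta/2$.

We have $1-\ln q-p/q\le-\ln p$, with equality at $q=p$. The average $\frac1s\sum_t(-\ln p_{x_t})$ has mean $\bar h$ and variance at most $\ln^2n/s\le n\ln^2n/s^2$. It is therefore w.h.p. within $\eta/2$ of $\bar h$. Both assertions follow. ∎

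### 5.3 Testing a Set of Classes

Call a set $I$ of classes *typical* if
$$P(I)\le2|I|/k\qquad\text{and}\qquad\Big|\sum_{i\in I}h_i-|I|\bar h\Big|\le\eta|I|.$$

**Lemma 5.4 (Loss test).** *Suppose that the parties hold $\hat h$, a typical set $I$, and losses $f_{i\ell}$ for $i\in I$. Let $F=\sum_{i\in I,\ell}f_{i\ell}(\theta_{i\ell})$. There is a three-message protocol of cost*
$$\widetilde O\big(|I|+M/\eta^2+k/(\eta^2|I|)\big)$$
*that rejects or outputs $\hat F$, such that:*

- *If $|\hat h-\bar h|\le\eta$ and the prover is honest, w.h.p. it outputs $\hat F$ with $|\hat F-F|\le3K\eta|I|$.*
- *If $\hat h\le\bar h+\eta$, then for every prover, w.h.p. it rejects or $\hat F\ge F-3K\eta|I|$.*

*Proof.* Let $\Phi_i$ be the function of Lemma 5.2 for class $i$, and let $\Phi_i^*$ be its value at the true vector of that class. The protocol is as follows.

1. The prover sends a number $\alpha_i\ge\Phi_i(0)$ for each $i\in I$.
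2. The verifier draws $s=\lceil16K'^2k/(\delta\eta^2|I|)\rceil$ samples. A *hit* is a sample whose class is in $I$. The verifier rejects if there are more than $4s|I|/k$ hits. Otherwise it sends the class of each hit, keeping the position inside the class secret.
3. For each hit, in class $i$ say, the prover sends a vector $q\in[1/2,n]^M$. The verifier checks that the tangent of $\Phi_i$ at $q$ has $A(q)\le\alpha_i$. The hit *scores* $C_x(q)$, where $x$ is its secret position.

The output is
$$\hat F=\sum_{i\in I}\alpha_i+\frac ks\sum_{\text{hits}}\text{score}-K|I|\hat h.$$
The honest prover uses the true vectors and their intercepts. The bound on the number of hits holds w.h.p., and it limits Step 3 to $\widetilde O(1/\eta^2)$ vectors.

Fix the first message, and define
$$u_i=\max\{-K',\ (\Phi_i^*-\alpha_i)/m_i\}.$$
By Lemma 5.2, $|u_i|\le K'$. Also $\sum_{i\in I}(\alpha_i+m_iu_i)\ge\sum_{i\in I}\Phi_i^*$.

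Condition on the classes of the samples and on the prover's answers. The positions are still independent, each distributed as $P$ conditioned on its class. The tangent lies above $\Phi_i$. So if a hit in class $i$ passes the check, its expected score is
$$\operatorname{avg}_x\big(C_x(q)p_x\big)/m_i\ \ge\ u_i.$$
For the honest prover, both of these inequalities are equalities.

Two sampling errors remain. The first is the deviation of $\frac ks\sum_{\text{hits}}u_i$ from its mean $\sum_{i\in I}m_iu_i$. The second is the deviation of $\frac ks\sum\text{score}$ from its conditional mean. Each has second moment at most $k^2K'^2P(I)/s\le\delta\eta^2|I|^2/8$. So w.h.p. their absolute values sum to at most $\eta|I|$.

Finally, $\sum_{i\in I}\Phi_i^*=F+K\sum_{i\in I}h_i$. Typicality and the hypothesis on $\hat h$ contribute a further error of at most $2K\eta|I|$, in the required directions. ∎

The *accuracy test* for claimed profiles $(z_i)_{i\in I}$ runs Lemma 5.4 with the first family of losses and with $\eta\le1/(3K)$. It accepts if $\hat F\le40|I|\ln N$. These losses lie between $|\theta-z|$ and $|\theta-z|+\varepsilon\theta$. So, under the respective hypotheses of Lemma 5.4, the following hold w.h.p.

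- If $|z_{i\ell}-\theta_{i\ell}|\le3\varepsilon\theta_{i\ell}$ throughout, then (1) gives $F\le\sum_{i\in I}(4\varepsilon L+8m_i)\le32|I|\ln N$, and the honest prover passes.
- If $\sum_{i\in I}\|z_i-\theta_i\|_1>41|I|\ln N$, then every prover fails.

The set of all classes is typical. Taking $\eta=1/(3K)$ and obtaining $\hat h$ from Lemma 5.3 gives the following.

**Corollary 5.5.** *There is a protocol of cost $\widetilde O(k+M)$ in which the prover sends a table $z$. The honest table is accurate and is accepted w.h.p. For every prover, w.h.p. the verifier rejects or $z$ is accurate.*

### 5.4 Rounding with Few Near-Optimal Alternatives

Let $\Gamma$ be a set of at most $N^2/2$ consecutive multiples of $1/N$, and put $U=\Gamma-\Gamma$. Let $r$ be a constant, and let $b=r^d\le\sqrt N$. Define
$$\tau=3^{-d},\qquad\xi=(6r+3)\ln N,\qquad\beta=12\xi/\varepsilon^2.$$
Place the coordinates of a *target* $y\in\Gamma^b$ at the leaves of a complete $r$-ary tree. A *candidate* at a node assigns to each leaf $e$ below it a value in $y_e+U$.

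Fix a prime $Q\in(N^2,2N^2]$. Each internal node $\nu$, with $l$ leaves below it, receives an independent random affine map on $\mathbb F_Q^l$ with a Toeplitz linear part. Apply the map to $Nv\bmod Q$, read the result as an integer in $\{1,\dots,Q^l\}$, and divide by $Q^l$. Call the result $u_\nu(v)$. These values are uniform and pairwise independent over the candidates $v$. The maps together form the *seed*, a vector in $\mathbb F_Q^{O(bd)}$.

The *energy* at a leaf $e$ is $E_e(v)=\beta\phi(y_e-v)$. At a node of height $t\ge1$ it is
$$E_\nu(v)=\sum_{c\text{ child of }\nu}E_c(v_c)+3^{-t}\ln u_\nu(v).$$
Let $E$ be the energy at the root, and let $E^*$ be its minimum. The hash terms of $E(v)$ do not depend on $y$, and can be computed in time $\widetilde O(b)$.

**Lemma 5.6.** *We have $E^*\in[-b\ln Q,0]$, and the distribution of $E^*$ does not depend on $y$. For each $y$, the following hold except with probability $O(b^2\log N/N^3)$.*

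1. $\sum_{v}e^{-(E(v)-E^*)/\tau}\le N^6$, *where $v$ ranges over all candidates at the root. These include all of $\Gamma^b$.*
2. *Every minimizer is within $\varepsilon/2$ of $y$ in each coordinate.*
3. *A fixed logspace-uniform circuit of size $N^{O(r^2)}$ and depth $\mathsf{polylog}(N)$ finds a minimizer, given $y$ and the seed.*

*Proof.* The candidate $y$ has nonpositive energy. The hash terms at height $t$ sum to at least $-3^{-t}b\ln Q$. This gives the range of $E^*$. Translating $y$ and all the candidates only shifts the uniformly random constant terms of the affine maps. So the distribution of $E^*$ does not depend on $y$.

For a node of height $t$, define its *excess* $e_\nu=3^t(E_\nu-\min E_\nu)$. For an internal node, put $Y(v)=\sum_ce_c(v_c)$. Then
$$e_\nu=3Y+\ln u_\nu-\min(3Y+\ln u_\nu)\ \ge\ 3Y+\ln u_\nu,\tag{3}$$
because $Y$ vanishes somewhere and $u_\nu\le1$.

Fix the maps below $\nu$. Let $\pi\propto e^{-3Y}$ and $\sigma\propto e^{-Y}$ be probability distributions on the candidates at $\nu$. Call $\nu$ *good* if
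$$\sum_v\frac{\pi(v)}{u_\nu(v)}\le N^3,\qquad\sum_v\frac{\sigma(v)}{u_\nu(v)}\le N^3,\qquad\max_v\frac{\pi(v)}{u_\nu(v)}\ge N^{-3}.$$
Since $\mathbb E[1/u_\nu(v)]\le1+b\ln Q$, each of the first two conditions fails with probability $O(b\log N/N^3)$.

The third condition is automatic if some $\pi(v)\ge N^{-3}$. Otherwise, count the candidates with $u_\nu(v)\le N^3\pi(v)$. There are at most $Q^l$ candidates, so this count has mean at least $N^3-1$. By pairwise independence its variance is at most its mean. It is therefore zero with probability at most $2/N^3$. Assume from now on that all nodes are good.

By (3), $e^{-e_\nu}=(\pi/u_\nu)/\max(\pi/u_\nu)$. Hence $\sum_ve^{-e_\nu(v)}\le N^6$. This bound also holds at the leaves, since $|U|\le N^2$. At the root it is item 1.

Applying the bound to the $r$ children of $\nu$ gives $\sigma(v)\ge e^{-Y(v)}N^{-6r}$. Thus $u_\nu(v)\ge\sigma(v)/N^3\ge e^{-Y(v)-\xi}$, and (3) yields $e_\nu\ge2Y-\xi$. It follows that
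$$e_\nu(v)\le\xi\quad\Longrightarrow\quad e_c(v_c)\le\xi\ \text{ for every child }c.\tag{4}$$
Starting from a minimizer at the root and descending, we get $\phi(y_e-v_e)\le\varepsilon^2/12$ at every leaf. Since $\phi(x)$ increases with $|x|$ and is at least $x^2/3$ on $[-1,1]$, item 2 follows.

For item 3, work upwards from the leaves. At each node, form all tuples of candidates kept by its children, sort them by energy, and keep the best $N^7e^\xi$. Fewer candidates than this have excess at most $\xi+1$. By (4) and induction, every candidate of excess at most $\xi$ is kept, even with finite precision. ∎

### 5.5 The Folding Protocol

Consider strings of $J$ blocks, each of $a$ bits. Let $R$ be a power of two, let $\Lambda\ge1$ be bounded by a constant, and put $w=J/R^\Lambda$. Suppose that
$$w\ge R^\Lambda,\qquad\lambda w\ge\max\{R,\ 2(a+\ln w)\}.\tag{5}$$
Put $H=1+\log_2R$ and $G=4\lambda J(4H)^\Lambda$.

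The input to the protocol is a set of $t$ product claims. Cut a string into $R$ consecutive *rows*. The left side of a product claim is then a linear combination of the values, on the rows, of one shorter product form. A *run* proceeds as follows.

1. Repeat $\Lambda$ times. The prover sends the $R$ row values for every claim, and the verifier checks their linear combination. The verifier picks $e\in\{1,2,4,\dots,R\}$, then a set $T\subseteq[R]$ of size $e$, then a subset $A\subseteq T$, each uniformly. The string is replaced by the XOR of the rows in $A$. Each claimed value is replaced by the sum of its row values over $A$.
2. The prover sends the final string $Z$ of $w$ blocks. The verifier checks the claims on $Z$.
3. Let $c$ be the product of the $\Lambda$ values of $e$. *Column* $j\in[w]$ consists of the $c$ original blocks that have final position $j$ and whose row indices all lie in the chosen sets $T$. Such a block is *active* if its row indices all lie in the sets $A$. The verifier picks $w/c$ distinct columns uniformly. The prover opens their blocks, and the verifier checks that the active blocks of each column $j$ have XOR $Z_j$.

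The opened set $O$ has exactly $w$ blocks and depends only on the verifier's coins. The protocol performs $\lceil2(4H)^\Lambda\ln(1/\delta)\rceil$ runs in parallel, and its communication is $\widetilde O(Rt+wa)$. A prover holding a string that satisfies the claims passes every check by opening that string.

**Lemma 5.7.** *Let $\kappa_1,\dots,\kappa_J:\{0,1\}^a\to[0,\infty)$ satisfy $\sum_ve^{-\kappa_j(v)}\le1$. There is a list $\mathcal L$ of at most $e^G$ strings, depending only on these functions, with the following property. If no string in $\mathcal L$ satisfies all the claims, then w.h.p. the verifier rejects, or some run opens blocks $v_j$ with $\sum_{j\in O}\kappa_j(v_j)\ge\lambda w$.*

*Proof.* For each sequence $\nu$ of at most $\Lambda$ sets $A$, we define a measure $\mu_\nu$, of total mass at most one, on strings of the corresponding length.

For a complete sequence, $\mu_\nu$ is the product over columns of
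$$\mu_{\nu,j}(v)=\frac{2^{-a}}w+\Big(1-\frac1w\Big)\sum_{(v_i):\ \oplus_iv_i=v}\ \prod_ie^{-\kappa_i(v_i)},$$
where $i$ ranges over the active blocks of column $j$. For a shorter sequence, $\mu_\nu$ is the product over rows $i\in[R]$ of
$$\mu_\nu^i(Z)=2^{-(R-1)}\sum_{A\not\ni i}\ \sum_{Z'\oplus Z''=Z}\mu_{(\nu,A)}(Z')\,\mu_{(\nu,A\cup\{i\})}(Z'').$$
Let $\mathcal L$ consist of the strings that have measure at least $e^{-G}$ for the empty sequence.

The *price* of a set of claims is the minimum of $-\ln\mu$ over its solutions, where $\mu$ is the relevant measure. It is infinite if there is no solution. The initial price is at least $G_0=G$. Put $G_{l+1}=G_l\,e/(4RH)$, where $e$ is the size chosen in step $l+1$. Every $G_l$ is at least $4\lambda w$, and $G_\Lambda=4\lambda cw$. Call a run *alive* after step $l$ if its price is at least $G_l$.

*One step.* Suppose that a run is alive and that its row values pass the check. Let $\pi_i$ be the price, under $\mu_\nu^i$, of the claims about row $i$. Solutions for the rows concatenate to a solution for the whole string, so $\sum_i\pi_i\ge G_l$.

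Sort the $\pi_i$ and group their ranks dyadically. For some power of two $h\le R$, at least $h$ rows have $\pi_i\ge G_l/(hH)$. With probability $1/H$ the verifier picks $e=R/h$. Then, with probability at least $1/2$, the set $T$ contains such a row $i$.

For any $A\not\ni i$, the XOR of a solution for $A$ and a solution for $A\cup\{i\}$ solves row $i$. Hence
$$\pi_i\le R+\operatorname{price}(A)+\operatorname{price}(A\cup\{i\}).$$
Pair the subsets of $T$ in this way. At least half of them have price at least
$$(\pi_i-R)/2\ \ge\ 2G_{l+1}-R/2\ \ge\ G_{l+1}.$$
So the run stays alive with probability at least $1/(4H)$.

*The opening.* Suppose that a run is alive at the end and that $Z$ passes its check. The numbers $-\ln\mu_{\nu,j}(Z_j)$ lie in $[0,a+\ln w]$ and sum to at least $4\lambda cw$. Their sum over the sampled columns has mean at least $4\lambda w$, and variance at most $(a+\ln w)$ times its mean. By Chebyshev's inequality and (5), it is at least $2\lambda w$ with probability at least $1/2$.

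Any valid opening of column $j$ has total $\kappa$ at least $-\ln\mu_{\nu,j}(Z_j)-2/w$. In that event the opened blocks have total $\kappa$ at least $2\lambda w-2\ge\lambda w$.

These bounds hold conditioned on any history, and different runs use independent coins. So the number of successful runs dominates a binomial variable with success probability $(4H)^{-\Lambda}/2$. It is positive w.h.p. ∎

### 5.6 Proof of Lemma 5.1

**Parameters.** Let $r\ge3^{1/\gamma}$ be a constant power of two, and let $b$ be the power of $r$ in $(S/r,S]$. Then $\tau\ge1/g$, and $L$ divides $b$. Let $\Gamma$ start at $0$, have a power of two as its size, and end between $3\sqrt{k/S^3}$ and $7\sqrt{k/S^3}$. By (1), this range contains every $\sqrt{\theta_{i\ell}}\pm\varepsilon$.

A block encodes an element of $\Gamma^b$ and covers $b/L$ classes. So $a=\widetilde O(S)$ and $J=kL/b=\widetilde O(k/S)$.

Let $R$ be the power of two in $(g/2,g]$, and let $\Lambda$ be maximal with $R^\Lambda\le S/g^4$. An opened set covers $k_0=k/R^\Lambda$ classes. Since $k\ge S^4$,
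$$g^4k/S\le k_0\le g^5k/S,\qquad w=k_0L/b\ge g^4S^2.$$
Put $\lambda=7\ln N$, so that (5) holds. Put $\eta=\tau/(30K\beta b)$, so that $1/\eta=\widetilde O(gS)$.

> **Commit phase.**
>
> 1. The parties obtain $\hat h$ by Lemma 5.3.
> 2. The verifier sends a random affine permutation of $\mathbb F_k$, which assigns classes to blocks. It also sends two uniform seeds $s_0,s_1$. Block $j$ uses the seed $s_0+js_1$.
> 3. The prover sends $\hat E$, the average over all $J$ seeds of the energy found by the circuit of Lemma 5.6 on the target $0$. It proves this value using Fact 3.2, with no hidden input.
> 4. The target of block $j$ lists the numbers $\sqrt{\theta_{i\ell}}$ of its classes, rounded to $\Gamma$. Let $E_j$ be its energy. The honest $X_j$ minimizes $E_j$. The table $z(X)$ lists the squares of the entries of $X$.
> 5. The verifier sends $t=\lceil2G+\ln(1/\delta)\rceil$ random points of a binary field of size at least $3Ja$. The prover returns the *fingerprint*: the values at these points of the polynomial with coefficients $X$.
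>
> **Opening phase.**
>
> 6. The verifier picks a uniformly random set $I_0$ of $k_0$ classes. The prover sends the entries of $X$ for these classes, and the parties run the accuracy test on their squares. They use Fact 3.2 to reduce the statement "$X$ has these entries" to a product claim.
> 7. They run the folding protocol on this claim, the input claim, and the $t$ fingerprint claims.
> 8. For each run, with opened values $v$, they run the loss test with losses $\phi(\sqrt{\theta_{i\ell}}-v_{i\ell})$ and obtain $\hat F$. The verifier rejects unless
> $$\beta\hat F+\sum_{j\in O}\big(\text{hash terms of }E_j(v_j)\big)\le w(\hat E+\tau/2).\tag{6}$$

**Events that hold w.h.p.** We first list events that depend only on the verifier's coins.

(a) The conclusions of Lemma 5.6 hold for every block, both for its own target and for the target $0$. This follows by a union bound.

(b) The set $I_0$, and the class set of every run, is typical. In each case the classes form a uniform sample with nonpositive pairwise covariances. For a run, this is because $O$ is independent of the affine permutation. We have $|h_i|\le m_i\ln n$ and $\operatorname{avg}_im_i^2\le\max_im_i\le k/S^3$. Chebyshev's inequality bounds the failure probability by
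$$O\Big(\frac{k\ln^2n}{S^3\eta^2k_0}\Big)=\widetilde O(g^{-2}).$$

(c) Let $\bar E$ be the common mean of the minima $E_j^*$. Then $|\sum_{j\in O}E_j^*-w\bar E|\le\tau w/10$ in every run, and the correct value of $\hat E$ is within $\tau/10$ of $\bar E$. Indeed, the seeds are pairwise independent because $J<Q$, and they are independent of $O$. By Lemma 5.6, the failure probability is $O(b^2\ln^2Q/(\tau^2w))=\widetilde O(g^{-2})$.

We also assume that the guarantees of Fact 3.2 and Lemmas 5.3 and 5.4 hold wherever they are invoked. In particular, $\hat E$ is correct unless the verifier rejects.

The left side of (6) estimates $\sum_{j\in O}E_j(v_j)$. Rounding the targets contributes an error of at most $\beta wb/N\le\tau w/10$. The loss test contributes at most $3\beta K\eta k_0\le\tau w/10$. For a cheating prover, this last bound applies to underestimates. Adding the two errors in (c), we obtain:

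- If the prover is honest and opens minimizers, then (6) holds.
- For any prover, if $\sum_{j\in O}(E_j(v_j)-E_j^*)\ge\tau w$, then the verifier rejects.

**Completeness.** By Lemma 5.6, every entry of $X$ is within $\varepsilon/2+1/N\le\varepsilon$ of $\sqrt{\theta_{i\ell}}$. So it lies in $\Gamma$, and $|z_{i\ell}-\theta_{i\ell}|\le3\varepsilon\theta_{i\ell}$. By (1), the table is accurate. It passes the accuracy test. All the claims in Step 7 are true, and (6) holds.

**Soundness.** Define
$$\kappa_j(v)=(E_j(v)-E_j^*)/\tau+6\ln N.$$
By Lemma 5.6, these functions satisfy the hypothesis of Lemma 5.7. The resulting list $\mathcal L$ is determined by $P$ and Step 2.

Two distinct strings have the same fingerprint with probability at most $3^{-t}$. So w.h.p. the fingerprint is injective on $\mathcal L$. Let $X^\circ$ be the unique member of $\mathcal L$ with the announced fingerprint, or $\bot$ if there is no unique such member.

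Suppose that $X^\circ\ne\bot$ and that $z(X^\circ)$ is inaccurate. The errors $\|z_i(X^\circ)-\theta_i\|_1$ average more than $100\ln N$. By the choice of $\Gamma$, each is $O(Lk/S^3)$. By Chebyshev's inequality, their sum over $I_0$ exceeds $50k_0\ln N$, except with probability $\widetilde O(k/(S^3k_0))\le\delta$.

If the prover sends the entries of $X^\circ$ in Step 6, the accuracy test rejects. If it sends anything else, then Fact 3.2 leads to rejection or to a claim that $X^\circ$ violates.

Now suppose that any of the three conclusions about $X^\circ$ in the lemma fails, and that the verifier reaches Step 7. Then no member of $\mathcal L$ satisfies all the claims. By Lemma 5.7, w.h.p. the verifier rejects or some run has $\sum_{j\in O}\kappa_j(v_j)\ge7w\ln N$. That run has
$$\sum_{j\in O}(E_j(v_j)-E_j^*)\ge\tau w\ln N\ge\tau w,$$
so Step 8 rejects.

**Complexity.** Note that $\sqrt n=MS^2=k/S^2$. Step 1 costs $\widetilde O(gS\sqrt n)=\widetilde O(gk/S)$. This is at most $n$, as Lemma 5.3 requires. Each loss test costs
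$$\widetilde O(k_0+g^2MS^2+S^3)=\widetilde O(g^5k/S).$$
Since $t=\widetilde O(k/S)$, folding communicates $\widetilde O(Rt+wa)=\widetilde O(g^5k/S)$ bits. The verifier checks the folded fingerprint by fast multipoint evaluation. Its other computations are quasi-linear in its samples and in the communication. The honest prover runs in polynomial time by Lemma 5.6 and Fact 3.2. ∎

## 6 Applications to Tolerant Verification

### 6.1 Partially Label-Invariant Properties

*Proof of Theorem 1.1.* Apply Theorem 4.1, with accuracy $\rho/4$, to the distance circuit with thresholds $\varepsilon_c+\rho/3$ and $\varepsilon_f-\rho/3$. A $\mathcal B$-relabeling preserves the distance from the property. So the circuit accepts every near distribution in the completeness case, and rejects every near distribution in the soundness case.

To implement the prover from samples we follow [CG18, HR22]. Let $s$ be the verifier's sample complexity. Using polynomially many samples, the prover learns, with probability $0.99$, a distribution $\widetilde D$ within distance $\min\{\rho,1/s\}/100$ of $D$. It then acts as if $\widetilde D$ were the input. Completeness holds for $\widetilde D$, since $\rho/4+\rho/100<\rho/3$. Replacing the verifier's samples of $\widetilde D$ by samples of $D$ changes the acceptance probability by at most $0.01$. ∎

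### 6.2 A Streaming Verifier

*Proof of Theorem 1.2.* For the partition with one class, Section 4.1 produces a single small scale, with $k,M=O(\sqrt N)$. We implement the two parts of Corollary 5.5 in small space. They run in parallel with independent randomness, so each keeps its guarantee.

*The entropy protocol.* The verifier streams out $x_1,\dots,x_s$. The prover returns the pairs $(x_t,q_t)$. The verifier then streams out $y_1,\dots,y_s$, which is harmless because the tags are already fixed. In the fourth message, the prover returns the pairs and the samples $y_l$, merged and sorted by element.

The verifier must check that each returned multiset equals the earlier one. It encodes items as elements of a sufficiently large field of size $\mathsf{poly}(N)$. For each multiset it maintains $\prod(\zeta-\text{item})$, where $\zeta$ is secret and random, and it compares these products at the end. Its messages are independent of $\zeta$, so w.h.p. any discrepancy is detected. In one pass over the last message it checks the order, checks the bound on $a(x)$, and computes $V$ and $\hat h$.

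*The accuracy test.* Here $\eta=1/(3K)$, so the loss test uses $\widetilde O(1)$ samples. The verifier draws them in advance and keeps them secret. In the second message, the prover streams $(z_i,\alpha_i)$ for all $i$. The verifier checks that $\alpha_i\ge\Phi_i(0)$, accumulates $\sum_i\alpha_i$ and $\bar z=\operatorname{avg}_iz_i$, and stores only the entries for its sampled classes.

It names these classes in the third message, and receives the vectors $q$ in the fourth. The numbers $A(q)$ and $C_x(q)$ are determined by $q_x$ and by the running averages of $\psi_\ell(q)$, $q\psi_\ell'(q)$, $q$ and $q\ln q$. So they can be computed in space $\widetilde O(1)$.

*The output.* Viewed as one class of size $n$, the whole domain has profile $\bar\theta=\operatorname{avg}_i\theta_i$. If $z$ is accurate, then $\|\bar z-\bar\theta\|_1\le100\ln N$. Apply Claim 3.1 with class size $n$. The first $N$ entries of $(2\,\mathrm{Dec}(\bar z)-1)/n$ are within $\ell_1$ distance $O(\varepsilon\log N)\le\rho$ of the sorted vector of $D$. This vector consists of $O(L)$ constant stretches, and the verifier outputs them. ∎

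## References

- [BBCS26] A. Biswas, M. Bun, C. Canonne, S. Sivakumar. Interactive proofs for distribution testing with conditional oracles. ITCS 2026.
- [BWY15] E. Blais, A. Weinstein, Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. SIAM J. Comput., 2015.
- [CCMT14] A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler. Annotations in data streams. ACM Trans. Algorithms, 2014.
- [CG18] A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS 2018.
- [CPS+26] C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, Q. Yang. Verification of statistical properties: redefining the possible. arXiv:2611.26951.
- [DDTZ26] E. Du, C. Dwork, P. Tankala, L. Zhang. Differentially private verification of distribution properties. arXiv:2604.10819.
- [Der85] B. Derrida. A generalization of the random energy model which includes correlations between energies. J. Physique Lettres, 1985.
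- [DGKR19] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT 2019.
- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.
- [GKR15] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. J. ACM, 2015.
- [Her24] T. Herman. Public coin interactive proofs for label-invariant distribution properties. ECCC TR24-141.
- [HR22] T. Herman, G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC 2022.
- [HR23] T. Herman, G. Rothblum. Doubly-efficient interactive proofs for distribution properties. FOCS 2023.
- [HR24] T. Herman, G. Rothblum. Interactive proofs for general distribution properties. FOCS 2024.
- [HR25] T. Herman, G. Rothblum. How to verify any (reasonable) distribution property: computationally sound argument systems for distributions. ICLR 2025.
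- [LE18] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.
- [LRR13] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. Theory of Computing, 2013.
- [NWJ10] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.
- [RVW13] G. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. STOC 2013.
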